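# A Short Proof of Logarithmic Data Volume Loss for Battery-Operated Spectrum Access

Claude

*Autonomous unpublished manuscript*

***Abstract*—A battery-operated user that senses $M$ of $N$ unknown channels per slot faces a multi-armed bandit (MAB) problem with an energy budget $\mathcal E$. The main theorem of [1] states that an upper confidence bound (UCB) rule for the throughput-to-energy ratio loses only $O(\ln\mathcal E)$ data volume. In this paper, we give a short, self-contained proof. A deviation of the empirical ratio is expressed through the sign of one i.i.d. sum, so a single exponential moment replaces the separate estimates for data and energy. The theorem is false as printed. We therefore prove a corrected statement with the same numerical constants, and show by examples that each correction is needed.**

***Index Terms*—Dynamic spectrum access, Multi-armed bandit, Energy constraint, Ratio estimation.**

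## I. Introduction

In the cognitive radio Internet of Things, a secondary user (SU) pays for sensing and transmission from one battery. An occupied channel costs little and delivers nothing, while an idle channel costs more and delivers data. Learning which channels to sense is thus an MAB problem with two complications. The quantity to be learned is a ratio of the means of two dependent variables, and the lifetime depends on the SU's decisions.

### A. Related Works

Auer et al. in [2] give the standard finite-time analysis of UCB, and Ding et al. in [3] extend it to random costs. Later analyses usually bound the deviations of reward and cost separately and then transfer them to the ratio [5]–[8]. For example, Cayci et al. in [6] use a perturbation lemma with a stability condition on the denominator. The random lifetime is handled in [4]–[6] by a deterministic horizon and a further tail estimate.

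The closest proof is that of Flajolet and Jaillet [9, Sec. 4], for one play per slot. It avoids the tail estimate by working with the expected logarithm of the lifetime, but still treats reward and cost separately. For multiple plays, Xia et al. in [10] select arms by a ratio of sums, whereas Zhou and Tomlin in [11] take the arms with the largest individual ratios as their benchmark.

The authors of [1] propose the algorithm $\pi$-EC for spectrum access. Their argument uses a ratio perturbation lemma, a three-event decomposition, a lower bound on the lifetime, and separate estimates for two parts of the loss.

### B. Motivation and Contributions

Our proof needs no perturbation lemma and neither a lower bound nor a tail bound for the lifetime. Its only concentration estimate is derived directly from $e^y\le 1+y+y^2$. The main device is that an empirical ratio exceeds $\lambda$ exactly when the sum of "data minus $\lambda$ times energy" is positive.

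This linearization goes back to Fieller [12], and the moment estimate is the classical Bernstein–Chernoff one. The index comparison comes from [2], the use of Jensen's inequality from [9], and the loss identity is standard for budgeted bandits [4], [5]. Our contribution is the shorter route that they give together, and the following three corrections to [1, Theorem 1].

1. The exploration parameter $\alpha_1$ cannot be arbitrary. We assume $\alpha_1\ge12\kappa$, where $\kappa$ is the peak-to-mean energy ratio. This is necessary up to a constant factor for large $\kappa$.
2. The second term of the bound must contain a gap in data volume, where [1] has a gap in energy.
3. For $M\ge2$, the pseudocode of [1] ranks channels, while its proof ranks channel sets. For set ranking we prove the bound for every $M$, with the ratio gap of [1]. For channel ranking we prove it when the best set consists of the $M$ best channels, with the ratio gap measured between channels. Apart from ties, channel ranking has linear loss in all other cases.

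### C. Organizations and Notations

Section II gives the model, Section III the theorem, Section IV the counterexamples, and Section V the conclusion. The lemmas are proved in the appendices.

*Notations:* $\mathcal C$ ranges over the $\binom NM$ sets of $M$ channels, and $\mathbb I[\cdot]$ denotes an indicator.

## II. System Model and Problem Formulation

### A. System Model

In each slot the SU senses $M$ channels, where $1\le M<N$. Sensing channel $i$ in slot $t$ yields data $r_i(t)$ and consumes energy $c_i(t)$, with means $\mu_i^r$ and $\mu_i^c$. The pairs $(r_i(t),c_i(t))$ are independent across channels and i.i.d. over slots, but the two entries of a pair may be dependent. Energies are bounded above and bounded away from zero. This includes the model of [1], where channel $i$ delivers a fixed volume with probability $\theta_i$ and nothing otherwise.

In [1], a constant $\alpha$ scales the empirical ratios into $[0,1]$. We absorb it into the unit of data. Thus

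$$0\le r_i(t)\le c_i(t)\le\kappa\mu_i^c, \tag{1}$$

where $\kappa$ is the least constant for which the last inequality holds on all channels. It is at most the largest possible energy divided by the smallest, so the SU can bound it without channel statistics. We write $\mu^r_{\mathcal C}$ and $\mu^c_{\mathcal C}$ for the sums of the means over $\mathcal C$. The total data and energy of a set also satisfy Eq. (1).

### B. Problem Formulation

The SU starts with energy $\mathcal E>\varepsilon_{thres}$ and continues while its residual energy exceeds $\varepsilon_{thres}$. As in [1, Eqs. (19), (49)], we take

$$\mathcal E-\varepsilon_{thres}\le\text{total energy consumed}\le\mathcal E. \tag{2}$$

This is automatic if $\varepsilon_{thres}$ is at least the largest energy $h$ of one slot. If a smaller threshold lets the last slot overdraw, adding $h$ to both $\mathcal E$ and $\varepsilon_{thres}$ restores Eq. (2) without changing the process.

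Let $\tau\ge1$ be the number of slots, $T_{\mathcal C}$ the number of slots in which $\mathcal C$ is sensed, and $U^\pi$ the total data of algorithm $\pi$. With $U^*$ the total data of an optimal algorithm that knows the statistics, the data volume loss is

$$R(\mathcal E;\pi)=\mathbb E\{U^*\}-\mathbb E\{U^\pi\}. \tag{3}$$

### C. Performance Benchmark

Let $\mathcal C_{\max}$ maximize $\mu^r_{\mathcal C}/\mu^c_{\mathcal C}$, and let $\rho^*$ be the maximum. Put $\delta_{\mathcal C}=\rho^*\mu^c_{\mathcal C}-\mu^r_{\mathcal C}\ge0$ and $\mu^c_{\min}=\min_i\mu_i^c$.

**Lemma 1:** Every algorithm $\pi$ satisfies

$$\Big|R(\mathcal E;\pi)-\sum_{\mathcal C}\delta_{\mathcal C}\,\mathbb E\{T_{\mathcal C}\}\Big|\le\rho^*\varepsilon_{thres},\qquad \mathbb E\{\tau\}\le\frac{\mathcal E}{M\mu^c_{\min}}. \tag{4}$$

*Proof:* See Appendix A. ■

## III. Algorithm Design and Performance Analysis

### A. Algorithm Design

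We treat both readings of $\pi$-EC together. They coincide for $M=1$.

- *Channel ranking* [1, Algorithm 1]: the arms are the channels, and the $M$ arms with the largest indices are played.
- *Set ranking* [1, Eqs. (27)–(33)]: the arms are the sets, each with its own samples, and the arm with the largest index is played.

For an arm $k$, let $\rho_k=\mu^r_k/\mu^c_k$, and let $\bar\rho_{k,s}$ be the total data of its first $s$ samples divided by their total energy. If $k$ has been played $T_k(t)$ times before slot $t$, its index is

$$g_k(t)=\bar\rho_{k,T_k(t)}+\sqrt{\frac{\alpha_1\ln t}{T_k(t)}}. \tag{5}$$

During initialization, each slot plays at least one new arm. Once every arm has been played, the indices decide, with arbitrary tie-breaking. We use plain sample means, as the analysis in [1] does. (The clipping printed in its Eqs. (7)–(8) has max and min interchanged.)

As usual [13], each arm carries an infinite i.i.d. sequence whose $s$-th term is revealed at its $s$-th play. This leaves the law of the process unchanged and defines $\bar\rho_{k,s}$ for every $s$.

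### B. Performance Analysis on Data Volume Loss

We first bound the error of the empirical ratio, and then the number of wrongly ranked selections.

**Lemma 2:** For every arm $k$, every $s\ge1$ and every $x>0$,

$$\mathbb P\{|\bar\rho_{k,s}-\rho_k|>x\}\le2e^{-sx^2/(4\kappa)}. \tag{6}$$

*Proof:* See Appendix B. ■

**Lemma 3:** Let $\alpha_1\ge12\kappa$. Suppose that sensing $\mathcal C$ plays arm $i$ but not arm $j$, where $\rho_j-\rho_i\ge\gamma>0$. Then

$$\mathbb E\{T_{\mathcal C}\}\le\Lambda(\gamma):=\frac{4\alpha_1}{\gamma^2}\ln\Big(\frac{\mathcal E}{M\mu^c_{\min}}\Big)+1+\frac{2\pi^2}{3}. \tag{7}$$

*Proof:* See Appendix C. ■

As in [1], put $\mathcal C^\dagger=\{\mathcal C:\mu^c_{\mathcal C}>\mu^c_{\mathcal C_{\max}}\}$ and $\Delta_{\max}=\max_{\mathcal C}|\mu^c_{\mathcal C}-\mu^c_{\mathcal C_{\max}}|$. In addition, put $\Delta^r_{\max}=\max_{\mathcal C}(\mu^r_{\mathcal C_{\max}}-\mu^r_{\mathcal C})\ge0$ and

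$$d=\min\{\rho_j-\rho_i:\ \mathcal C_{\max}\text{ plays arm }j\text{ but not arm }i\}. \tag{8}$$

Under set ranking, and whenever $M=1$, $d$ is exactly the gap $d_{\min}$ of [1] between the two largest set ratios. The condition $d>0$ then only says that the bound is finite. Under channel ranking, $d>0$ says that every channel in $\mathcal C_{\max}$ has a larger ratio than every channel outside it.

**Theorem 1:** Let $\alpha_1\ge12\kappa$ and $d>0$. Under either ranking,

$$R(\mathcal E;\pi)\le\mu^r_{\mathcal C_{\max}}\frac{\varepsilon_{thres}+\sum_{\mathcal C\in\mathcal C^\dagger}\Delta_{\max}\Lambda(d)}{\mu^c_{\mathcal C_{\max}}}+\Delta^r_{\max}\binom NM\Lambda(d). \tag{9}$$

In particular, $R(\mathcal E;\pi)=O(\ln\mathcal E)$.

*Proof:* Each $\mathcal C\ne\mathcal C_{\max}$ plays an arm $i$ that $\mathcal C_{\max}$ omits, and omits an arm $j$ that $\mathcal C_{\max}$ plays. Since $\rho_j-\rho_i\ge d$, Lemmas 1 and 3 give

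$$R(\mathcal E;\pi)\le\rho^*\varepsilon_{thres}+\Lambda(d)\sum_{\mathcal C}\delta_{\mathcal C}.$$

Eq. (9) follows because

$$\delta_{\mathcal C}=\rho^*(\mu^c_{\mathcal C}-\mu^c_{\mathcal C_{\max}})+(\mu^r_{\mathcal C_{\max}}-\mu^r_{\mathcal C})\le\rho^*\Delta_{\max}\mathbb I[\mathcal C\in\mathcal C^\dagger]+\Delta^r_{\max}.\qquad■$$

*Remark:* Eq. (9) is [1, Eq. (16)] term for term, with $d$ for $d_{\min}$ and $\Delta^r_{\max}$ for the second $\Delta_{\max}$. The theorem does not cover the value $\alpha_1=1/2$ used in the simulations of [1]. Section IV-A shows that no general logarithmic bound holds for that value.

## IV. Necessity of the Corrections

The proof of Theorem 1 does not use this section. All examples lie in the model of [1], which allows sensing and transmit powers to depend on the channel. An idle channel delivers one unit of data, and $\varepsilon_{thres}=h$. Since changing $\alpha$ only rescales $\alpha_1$, an example that works for every $\alpha_1$ works for every $\alpha$.

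### A. The Exploration Parameter

We adapt the familiar lower bound for UCB with too little exploration (see [14]). Take $N=2$ and $M=1$. Channel 1 is idle with probability $\theta\in(0,1)$, and costs $1$ when idle and $\theta$ when occupied. Channel 2 is always idle and costs $2$. Then

$$\rho_1=\frac1{2-\theta}>\frac12=\rho_2,\qquad\kappa=\frac1{\theta(2-\theta)},\qquad(1-\theta)^2=1-\frac1\kappa\ge e^{-1/(\kappa-1)}.$$

The lifetime is at most $n=\mathcal E/\theta$. Put $s=\lfloor4\alpha_1\ln n\rfloor+1$. The first $s$ samples of channel 1 are all occupied with probability

$$(1-\theta)^s\ge(1-\theta)\,n^{-2\alpha_1/(\kappa-1)}.$$

On this event, its index after $s$ plays stays below $1/2$. It is therefore sensed at most $s$ times, and channel 2 is sensed $\Omega(\mathcal E)$ times. For $\alpha_1<(\kappa-1)/2$, Lemma 1 gives the polynomial loss $\Omega(\mathcal E^{1-2\alpha_1/(\kappa-1)})$.

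### B. The Data Volume Gap

Take $N=2$, $M=1$ and any $\alpha_1>0$. Channel 1 is always idle, channel 2 is always occupied, and both cost $1$. Then $\Delta_{\max}=0$, so the bound printed in [1] equals $\varepsilon_{thres}$.

If $T_2(t)$ stayed bounded, we would have $g_2(t)\to\infty$ and $g_1(t)\to1$, which contradicts the selection rule. Hence the number of plays of channel 2 tends to infinity with $\mathcal E$. By Lemma 1, so does the loss.

### C. Channel Ranking with $M\ge2$

*1) The condition $d>0$:* Take $N=3$, $M=2$ and any $\alpha_1>0$. Channels 1 and 2 are always idle and cost $2$ and $6$. Channel 3 is always occupied and costs $1$. The channel ratios are $1/2$, $1/6$ and $0$, but the set $\{1,3\}$ has ratio $1/3$ while $\{1,2\}$ has ratio $1/4$.

All estimates are exact, so Eq. (11) below holds with $V_i=V_j=0$. The sets containing channel 3 are thus sensed $O(\ln\mathcal E)$ times, and

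$$R(\mathcal E;\pi)=\mathcal E/12+O(\ln\mathcal E).$$

More generally, suppose that $\mathcal C_{\max}$ is unique, $d<0$ and $\alpha_1\ge12\kappa$. Then Lemma 3 applies to $\mathcal C_{\max}$ itself. The other sets fill $\Omega(\mathcal E)$ slots in expectation, and the loss is linear by Lemma 1.

*2) The gap $d$ in place of $d_{\min}$:* Take $N=3$, $M=2$ and a fixed $\alpha_1\ge24$. Channel 1 is always idle, channel 3 is always occupied, and both cost $2$. Channel 2 is idle with a small probability $\eta>0$, and costs $2$ when idle and $1$ when occupied. Here $\mathcal C_{\max}=\{1,2\}$, $d>0$, $d_{\min}\ge1/12$ and $\kappa\le2$. With $d_{\min}$ in place of $d$, Eq. (9) would be $O(\ln\mathcal E)$ uniformly in $\eta$.

Now let $\eta=1/\mathcal E$. Since $\tau\le\mathcal E/3$, channel 2 is never found idle with probability at least $2/3$. On this event, after the two initial slots, it is sensed without channel 3 only when $T_2(t)\le T_3(t)$. Every slot senses one of these two channels, so channel 3 is sensed at least $(\tau-1)/2$ times. Both sets containing it have $\delta_{\mathcal C}\ge1/3$, so the loss is $\Omega(\mathcal E)$.

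## V. Conclusion

The logarithmic loss bound for $\pi$-EC follows from an energy identity, one exponential moment and a count along each sample path. The argument covers both readings of the algorithm and keeps the numerical constants of [1]. The printed statement needs three corrections, none of which can be dropped. We have not optimized the factor $12$ in the condition on $\alpha_1$.

## Appendix A: Proof of Lemma 1

Whether slot $t$ takes place, and which set it senses, are decided independently of that slot's outcomes. Summing over slots, the expected data is $\sum_{\mathcal C}\mu^r_{\mathcal C}\mathbb E\{T_{\mathcal C}\}$ and the expected energy is $S^\pi=\sum_{\mathcal C}\mu^c_{\mathcal C}\mathbb E\{T_{\mathcal C}\}$. Therefore

$$\mathbb E\{U^\pi\}=\rho^*S^\pi-\sum_{\mathcal C}\delta_{\mathcal C}\,\mathbb E\{T_{\mathcal C}\}. \tag{10}$$

By Eqs. (2) and (10), no algorithm has expected data above $\rho^*\mathcal E$, and always sensing $\mathcal C_{\max}$ gives at least $\rho^*(\mathcal E-\varepsilon_{thres})$. So $\mathbb E\{U^*\}$ and $\rho^*S^\pi$ both lie between these two numbers, which proves the first claim. The second follows from $M\mu^c_{\min}\mathbb E\{\tau\}\le S^\pi\le\mathcal E$. ■

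## Appendix B: Proof of Lemma 2

Fix a sign and put $\lambda=\rho_k\pm x$. We bound the probability that $\pm(\bar\rho_{k,s}-\lambda)>0$. Since $\rho_k$ and $\bar\rho_{k,s}$ lie in $[0,1]$, this event is empty unless $\lambda\in[0,1]$, in which case $x\le1$.

For a sample $(r,c)$ of arm $k$, let

$$W=\pm\frac{r-\lambda c}{\kappa\mu_k^c}.$$

The event says exactly that $W_1+\dots+W_s>0$ for the first $s$ samples. Both $r$ and $\lambda c$ lie in $[0,c]$, so $|W|\le c/(\kappa\mu^c_k)\le1$. Hence

$$\mathbb E\{W\}=-x/\kappa,\qquad\mathbb E\{W^2\}\le\mathbb E\{|W|\}\le1/\kappa.$$

Markov's inequality and $e^y\le1+y+y^2$ for $|y|\le1$ give

$$\mathbb P\{W_1+\dots+W_s>0\}\le\big(\mathbb E\{e^{xW/2}\}\big)^s\le\Big(1-\frac{x^2}{2\kappa}+\frac{x^2}{4\kappa}\Big)^s\le e^{-sx^2/(4\kappa)}.$$

Adding the bounds for the two signs proves Eq. (6). ■

## Appendix C: Proof of Lemma 3

Call an integer $t\ge2$ *bad* for arm $k$ if $|\bar\rho_{k,s}-\rho_k|>\sqrt{\alpha_1\ln t/s}$ for some $1\le s<t$. Let $V_k$ be the number of such $t$. By Lemma 2 and $\alpha_1\ge12\kappa$,

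$$\mathbb E\{V_k\}\le\sum_{t\ge2}t\cdot2t^{-3}\le\pi^2/3.$$

Suppose that $\mathcal C$ is sensed in slot $t\le\tau$ after being sensed exactly $n\ge1$ times before. This slot plays no new arm, so the indices decide it and $g_j(t)\le g_i(t)$. Also $T_i(t)\ge n$. If $t$ is bad for neither $i$ nor $j$, then

$$\rho_j\le g_j(t)\le g_i(t)\le\rho_i+2\sqrt{\alpha_1\ln\tau/n},$$

which forces $n\le4\alpha_1\ln\tau/\gamma^2$. Different selections of $\mathcal C$ have different values of $n$. Counting the first selection separately, we obtain on every sample path, and for any $\alpha_1>0$,

$$T_{\mathcal C}\le1+\frac{4\alpha_1}{\gamma^2}\ln\tau+V_i+V_j. \tag{11}$$

Take expectations. By Jensen's inequality and Lemma 1, $\mathbb E\{\ln\tau\}\le\ln\big(\mathcal E/(M\mu^c_{\min})\big)$, and Eq. (7) follows. ■

## References

[1] "Dynamic spectrum access for battery-operated IoT using multi-armed bandit," manuscript.

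[2] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, vol. 47, pp. 235–256, 2002.

[3] W. Ding, T. Qin, X.-D. Zhang, and T.-Y. Liu, "Multi-armed bandit with budget constraint and variable costs," in *Proc. AAAI*, 2013.

[4] Y. Xia, T. Qin, W. Ding, H. Li, X. Zhang, N. Yu, and T.-Y. Liu, "Finite budget analysis of multi-armed bandit problems," *Neurocomputing*, vol. 258, pp. 13–29, 2017.

[5] M. Heyden, V. Arzamasov, E. Fouché, and K. Böhm, "Budgeted multi-armed bandits with asymmetric confidence intervals," arXiv:2306.07071, 2023.

[6] S. Cayci, A. Eryilmaz, and R. Srikant, "Budget-constrained bandits over general cost and reward distributions," in *Proc. AISTATS*, 2020.

[7] P. Sharoff, N. A. Mehta, and R. Ganti, "A farewell to arms: Sequential reward maximization on a budget with a giving up option," arXiv:2003.03456, 2020.

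[8] B. Xue, Z. Hong, J. Li, Y. Wan, J. Cheng, and S. Qiu, "Cost-aware multi-objective bandits: Theory and application to budgeted LLM configuration evaluation," arXiv:2608.04333, 2026.

[9] A. Flajolet and P. Jaillet, "Logarithmic regret bounds for bandits with knapsacks," arXiv:1510.01800, 2015.

[10] Y. Xia, T. Qin, W. Ma, N. Yu, and T.-Y. Liu, "Budgeted multi-armed bandits with multiple plays," in *Proc. IJCAI*, 2016.

[11] D. P. Zhou and C. J. Tomlin, "Budget-constrained multi-armed bandits with multiple plays," in *Proc. AAAI*, 2018.

[12] E. C. Fieller, "Some problems in interval estimation," *Journal of the Royal Statistical Society, Series B*, vol. 16, no. 2, pp. 175–185, 1954.

[13] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[14] A. Salomon, J.-Y. Audibert, and I. El Alaoui, "Regret lower bounds and extended upper confidence bounds policies in stochastic multi-armed bandit problem," arXiv:1112.3827, 2011.
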